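\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Stage}{\mathrm{Stage}}

\title{Horizon-Free Nonconvex Optimization without Feedback:\\ The Rate $\eps^{-5/3}+\sigma^2\eps^{-10/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schedule-Free (SF) methods combine past gradients with weights that are fixed in advance and do not depend on the horizon. We ask how fast a method with these two properties can be on nonconvex objectives. Under a Lipschitz third derivative, the optimal deterministic complexity $\eps^{-5/3}$ has so far been reached only by algorithms that inspect their iterates and branch. We show that such feedback is unnecessary. We construct one linear recursion, with random coefficients independent of the data and the horizon, that finds an $\eps$-stationary point with
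\[
\tilde O\bigl(\eps^{-(3p+1)/(2p)}+\sigma^2\eps^{-(3p+1)/p}\bigr)
\]
stochastic gradients of variance $\sigma^2$. The bound holds in every dimension and simultaneously for all smoothness orders $p\in[1,3]$. The method is told neither $p$ nor the corresponding smoothness constant. For $p=3$ the bound is $\tilde O(\eps^{-5/3}+\sigma^2\eps^{-10/3})$. This improves on the best feedback-free rate, $\eps^{-7/4}$, and to our knowledge no earlier algorithm of any kind attained both terms together. The main device is a random averaging weight whose third moment is zero.
\end{abstract}

\section{Introduction}
Gradient descent, momentum and iterate averaging choose their next point as a predetermined linear combination of the gradients seen so far. They use no function values and take no decisions, which is one reason they tolerate noisy gradients. In smooth convex optimization this costs nothing, since Nesterov's method is of this form and is optimal. In nonconvex optimization the fastest known algorithms look different. They monitor the trajectory, detect failures of convexity, and react with restarts or negative-curvature steps \cite{cupg,jnj,lilin}.

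The Schedule-Free method of Defazio et al.\ \cite{sf} adds a second requirement: the coefficients should not depend on the horizon $T$. Brown \cite{brown} analyzed it on smooth nonconvex objectives with a single potential. The bounds obtained there for the squared gradient norm range from $O(1/\log T)$ to $O(1/T)$, plus a constant noise floor. That paper asks for optimal nonconvex rates and for hyperparameters that work across horizons. Behind these questions lies a broader one. How much is lost by giving up both feedback and knowledge of the horizon?

Our answer is that, up to third-order smoothness, at most logarithmic factors are lost against the best known rates. We give one horizon-free, feedback-free method whose smallest squared gradient norm after $T$ oracle calls is as follows, up to logarithms and problem constants.
\begin{center}
\begin{tabular}{ll}
\toprule
Smoothness & Squared gradient norm\\
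\midrule
Lipschitz gradient & $T^{-1}+(\sigma^2/T)^{1/2}$\\
Lipschitz gradient and Hessian & $T^{-8/7}+(\sigma^2/T)^{4/7}$\\
Lipschitz gradient and third derivative & $T^{-6/5}+(\sigma^2/T)^{3/5}$\\
\bottomrule
\end{tabular}
\end{center}
The last line is the main contribution. The method is a theoretical construction assembled from SF-type steps, and is not the SF optimizer used in practice.

\section{Preliminaries and Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms. For a symmetric matrix $B$, let $B[u]=\ip{u}{Bu}$, let $|B|$ be its absolute value, and let $B_-=(|B|-B)/2$ be its negative part. The symbols $\lesssim$, $O(\cdot)$ and $C$ involve absolute constants only, and $\tilde O(K)$ means $O(K\log^C(2+K))$. The initial point is $x^{\rm init}$.

\begin{ass}\label{a1}
The function $f:\mathbb R^d\to\mathbb R$ is $C^2$, satisfies $\|\nabla^2f\|\le L$, and has $f^*=\inf f>-\infty$.
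\end{ass}

\begin{ass}\label{a2}
There are $p\in[1,3]$ and $M>0$ such that, for every $x$, some linear map $u\mapsto\mathcal T_x(u)$ into the symmetric matrices satisfies
\[
\|\nabla^2f(x+u)-\nabla^2f(x)-\mathcal T_x(u)\|\le M\|u\|^{p-1}\qquad\text{for all }u\ne0 .
\]
\end{ass}

Assumption \ref{a1} implies the case $p=1$, $M=2L$. A Lipschitz Hessian gives $p=2$ with $\mathcal T_x=0$. A Lipschitz third derivative gives $p=3$ with $\mathcal T_x=\nabla^3f(x)$. H\"older conditions give the values in between.

\begin{ass}\label{a3}
An oracle call at $x$ returns $\nabla f(x,\zeta)$, with mean $\nabla f(x)$ and $\E\|\nabla f(x,\zeta)-\nabla f(x)\|^2\le\sigma^2$. Each call uses a fresh sample $\zeta$, independent of the other samples and of the method's own randomness.
\end{ass}

We assume no continuity of $\nabla f(\cdot,\zeta)$. Exact gradients are the case $\sigma=0$.

A method is \emph{feedback-free} if its $t$-th query is $x^{\rm init}-\sum_{s<t}h_{t,s}\,g_s$, where $g_s$ is the $s$-th oracle answer and the scalar array $(h_{t,s})$ is drawn before the run. It is \emph{horizon-free} if one infinite array serves all horizons and accuracies. For a fixed draw, these are the fixed-step methods of performance estimation \cite{pep}. All proofs are in the appendices.

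\section{Related Work}

\subsection{Overview of Schedule-Free}
SF \cite{sf} maintains three sequences:
\begin{equation}\label{sf}
y_t=(1-\beta_t)z_t+\beta_tx_t,\qquad z_{t+1}=z_t-\eta_t\nabla f(y_t,\zeta_t),\qquad x_{t+1}=x_t+c_{t+1}(z_{t+1}-x_t).
\end{equation}
The theorems of Brown \cite{brown} concern $\beta_t=1$, which is heavy-ball momentum. For fixed $\beta<1$, Chae and Kim \cite{chae} prove the rate $O(1/T)$ at the points $y_t$. Under noise they prove $O(1/\sqrt T)$ with a horizon-dependent stepsize. Ahn et al.\ \cite{ahn} use random $\beta_t$ and accuracy-dependent parameters, and their result gives complexity $O(\eps^{-7/2})$ for $p=2$.

\subsection{Momentum under higher-order smoothness}
With exact gradients and function values, Carmon et al.\ \cite{cupg} obtain $\tilde O(\eps^{-7/4})$ for $p=2$ and $\tilde O(\eps^{-5/3})$ for $p=3$. Their algorithm searches for a certificate of nonconvexity and exploits it. The case $p=2$ was later simplified \cite{jnj,lilin,us} and extended to H\"older Hessians \cite{mt}. Xiong et al.\ \cite{xiong} give a parameter-free adaptive algorithm for $p=3$.

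Okamura et al.\ \cite{okamura} prove the rate $\eps^{-7/4}$ for the heavy-ball differential equation. They ask for discrete methods without conditional branches, partly as a route to stochastic problems. The closest work to ours is by Hermant et al.\ \cite{hermant}. They show that Nesterov momentum with random parameters attains $\eps^{-7/4}$ without safeguards, and they ask whether algorithms of that kind can reach $\eps^{-5/3}$.

\subsection{Stochastic gradients}
For $p=1$, SGD needs $O(\eps^{-2}+\sigma^2\eps^{-4})$ calls \cite{gl}. For $p=2$, Patitucci et al.\ \cite{pat} obtain the joint bound $O(\eps^{-7/4}+\sigma^2\eps^{-7/2})$. At a fixed noise level, normalized methods with extrapolated queries reach $\eps^{-7/2}$ for $p=2$ \cite{nigt} and $\tilde O(\eps^{-(3p+1)/p})$ in general \cite{he}. Those analyses do not give the accelerated noiseless term.

\subsection{Lower bounds}\label{lower}
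With exact gradients, the exponents $2$ and $7/4$ are optimal for $p=1$ and $p=2$, including for randomized methods \cite{lb1,zhou,zhang}. For $p=3$, Zhou \cite{zhou} proves $\Omega(\eps^{-5/3})$ for deterministic first-order methods.

The noise term follows by rescaling a known construction. For an integer $N$ and $\theta\in(0,1]$, Arjevani et al.\ \cite{arj} give a function $F$ with initial gap $O(N)$ and an oracle of variance $O(1/\theta)$. Any method that stays in the span of its gradients needs $\Omega(N/\theta)$ calls to reach $\|\nabla F\|\le1$ with probability above $1/2$. Each derivative of $F$ of order at least two is bounded independently of $N$ \cite{lb1}. Take $f=\eps sF(\cdot/s)$ with $s\asymp(\eps/M)^{1/p}$, $N\asymp\Delta/(\eps s)$ and $\theta\asymp\eps^2/\sigma^2$, where $\Delta$ is the initial gap and $M\asymp L$ if $p=1$. For small $\eps$ this gives the lower bound $\Omega(\sigma^2\Delta M^{1/p}\eps^{-(3p+1)/p})$.

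\subsection{Back to Schedule-Free}
In \eqref{sf} the weight $c$ in the step $x\mapsto x+cu$ lies in $[0,1]$. We make it random and occasionally negative, with $\E c>0$ and $\E c^3=0$. The function $u\mapsto\E f(x+cu)$ then has two properties.
\begin{itemize}
\item It is an average of values of $f$. Decreasing it decreases $f$ in expectation, however long $u$ is, so no acceptance test is needed.
\item It has no cubic Taylor term. Momentum on it either computes a Newton step or follows negative curvature for a long distance, and the method need not know which happened.
\end{itemize}
This use of the weight, and the way it is turned into a gradient bound, are the new ingredients. Several other tools are borrowed:
\begin{itemize}
\item The inner iteration is a form of continuized Nesterov momentum \cite{even,hermant}.
\item Random query points that estimate function differences without bias appear in \cite{o2nc,zc}.
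\item Bounding displacement by dissipated energy is the ``improve or localize'' argument of \cite{jnj}.
\item That the odd cubic term cannot block negative curvature in both directions is the observation behind \cite{cupg}.
\item The growing regularizer is the recursive regularization of Allen-Zhu \cite{az}.
\item Controlling a third derivative by convexity on both sides of a point is an idea used by Nesterov \cite{nest}.
\end{itemize}

\section{Lyapunov framework}
Fix an even integer $\ell\ge6$, a power of two $a\in[2^{-\ell/2},1/4]$, and a stepsize $\eta\le1/(4L)$. Later $\ell$ will be logarithmic in the elapsed time, and $a$ acts as friction. Put
\[
\mu=a^2/\eta,\qquad n=\ell^3/a,\qquad\mathcal L=\{2^i\mu:0\le i\le\ell\}.
\]
Note that $2^\ell\mu\ge L$. The random weight $c$ takes the values
\[
1,\quad\ell,\quad-\ell\qquad\text{with probabilities proportional to}\qquad\ell^3,\quad1,\quad2.
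\]
With $m_i=\E c^i$ and $\kappa=m_1/m_2$, direct calculation gives
\begin{equation}\label{mom}
\tfrac67\le m_1\le1,\qquad1\le m_2\le2,\qquad m_3=0,\qquad|1-1/\kappa|\lesssim1/\ell .
\end{equation}

Given an anchor $x$, a tilt $q\in\mathbb R^d$ and a level $\lambda\in\mathcal L$, define
\[
G(u)=\E_c\Bigl[f(x+cu)+\ip{q}{cu}+\tfrac\lambda2\|cu\|^2\Bigr].
\]
Its gradient is $\E_c[c\nabla f(x+cu)]+m_1q+m_2\lambda u$. One oracle call for each of the three values of $c$ gives an unbiased estimate with variance at most $2\sigma^2$.

The routine $\Stage(x,q,\lambda)$ sets $h=a^2/\lambda$, $\gamma=h+h/(2a)$ and $w_0=z_0=0$. For $t=0,\dots,n-1$ it performs
\begin{equation}\label{stage}
y_t=(1-\beta_t)z_t+\beta_tw_t,\qquad z_{t+1}=z_t-\gamma\hat g_t,\qquad w_{t+1}=y_t-h\hat g_t,
\end{equation}
and it returns $u=w_n$. Here $\hat g_t$ is the estimate of $\nabla G(y_t)$, and $\beta_t=U_t^a$ with $U_t$ independent and uniform on $[0,1]$. The first two updates are those of SF.

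As in \cite{brown}, the potential adds to the objective a multiple of the squared distance between the fast and slow sequences:
\[
V_t=G(w_t)+\lambda\|\delta_t\|^2,\qquad\delta_t=z_t-w_t .
\]
The \emph{radius} of the stage is $\rho=\max\{\|y_0\|,\dots,\|y_{n-1}\|,\|w_n\|,h\|\nabla G(0)\|\}$.

\begin{lem}[Descent]\label{l1}
Under Assumptions \ref{a1} and \ref{a3},
\[
\E G(u)\le G(0)-\frac{\lambda}{8\ell^3}\,\E\rho^2+2nh\sigma^2 .
\]
\end{lem}

This lemma needs no higher-order smoothness and no bound on the iterates. It takes the place of a safeguard.

\subsection{Stages of small radius}
Fix $r>0$, which is used only in the analysis. Put $e_0=\mu r$ and suppose that
\begin{equation}\label{cond}
M(\ell r)^{p-1}\le\mu/\ell,\qquad a\sigma^2\le e_0^2,\qquad\ell\ge\ell_0,
\end{equation}
where $\ell_0$ is a large absolute constant. For a given stage write
\[
H=\nabla^2f(x),\qquad A=H+\lambda I,\qquad g=\nabla f(x)+q,\qquad s=\kappa g+Au .
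\]
Thus $s$ is the residual of $u$ as a slightly damped Newton step. Let $P$ be the spectral projector of $H$ on $[-\lambda/2,\infty)$, and let $\Pi_\lambda(x)$ be its spectral projector on $[-4\lambda,-2\lambda)$. The next two lemmas assume Assumptions \ref{a1}--\ref{a3} and \eqref{cond}.

\begin{lem}[Newton step]\label{l2}
With $A$ inverted on the range of $P$, we have $\E\bigl[\mathbf 1_{\{\rho\le r\}}A^{-1}[Ps]\bigr]\lesssim e_0^2/\lambda$.
\end{lem}

\begin{lem}[Escape]\label{l3}
If $\|\Pi_\lambda(x)g\|\ge\ell^4e_0$, then $\Prob(\rho>r)\ge1/2$.
\end{lem}

\subsection{Sweeps}
One Newton step does not make $\nabla f$ small, because the cubic term missing from $G$ is still present in $f$. We therefore chain stages. A \emph{sweep} from $x_0$ has three parts.
\begin{enumerate}
\item \textbf{Main line.} Set $q_0=0$. For $j=0,\dots,2\ell$, let $\lambda_j=2^{\max\{2,\,j-\ell\}}\mu$ and
\[
u_j=\Stage(x_j,q_j,\lambda_j),\qquad x_{j+1}=x_j+u_j,\qquad q_{j+1}=q_j+\lambda_ju_j .
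\]
\emph{Report} the point $x_{2\ell}$.
\item \textbf{Random step.} Draw $J$ uniformly from $\{0,\dots,2\ell+1\}$ and independent copies $c_0,\dots,c_{2\ell}$ of $c$. If $c_j\ne1$ for some $j<J$, take the first such $j$ and set $x'=x_j+c_ju_j$. Otherwise set $x'=x_J$.
\item \textbf{Probe.} Draw $\lambda'$ uniformly from $\mathcal L$, independent uniform signs $\chi_j$, and one more copy $c'$ of $c$. Set
\[
q'=\ell^{-3}\sum_{j=0}^{2\ell}\chi_j\sqrt{\lambda'\lambda_j}\,u_j,\qquad x^+=x'+c'\,\Stage(x',q',\lambda').
\]
The next sweep starts from $x^+$.
\end{enumerate}
Every operation is linear in the oracle answers, and all random choices can be made before the run. So sweeps are feedback-free. Let $\mathcal R$ be the sum of the squared radii of the $2\ell+2$ stages.

\begin{lem}\label{l4}
Under Assumptions \ref{a1} and \ref{a3},
\[
\E f(x^+)\le f(x_0)-\frac{\mu}{64\ell^4}\,\E\mathcal R+4(\ell+1)n\eta\sigma^2 .
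\]
\end{lem}

\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{cond},
\[
\Prob\bigl(\|\nabla f(x_{2\ell})\|>\ell^{10}\mu r\bigr)\lesssim\ell^5\,\frac{\E\mathcal R}{r^2}+\ell^{-15}.
\]
\end{thm}

The idea is as follows. Along each step the Hessian is nearly affine. Suppose it is nearly positive semidefinite, in the directions of the steps, at both points $x_j\pm\ell u_j$. Then it changes only by a relative amount $O(1/\ell)$ between $x_j$ and $x_{j+1}$, and the Newton steps contract. Otherwise one of those points has negative curvature along some step. With probability of order $\ell^{-5}$ the probe starts there, at the right level, and escapes. By Lemma \ref{l4} this cannot happen often.

\subsection{The horizon-free method}
The method has two inputs, $L$ and a noise parameter $\vartheta\ge0$. It runs phases $k=3,4,\dots$. Phase $k$ uses
\[
\ell=2k,\qquad\eta=\frac1{\ell^2(L+\vartheta2^k)},
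\]
and performs $a2^k$ sweeps for each $a\in\{2^{-2},2^{-3},\dots,2^{-k}\}$. Each sweep continues from the end of the previous one. Phases $3,\dots,k$ use $O(k^52^k)$ oracle calls in total.

\begin{thm}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\Delta>0$ satisfy $f(x^{\rm init})-f^*\le\Delta$ and $\sigma^2\le\vartheta\Delta$. For $0<\eps\le\sqrt{2L\Delta}$ define
\[
\mu_*=\min\{2L,\;M^{1/p}\eps^{1-1/p}\}+\frac{\eps^2}{\Delta},\qquad
K=\frac{\Delta\sqrt{L\mu_*}}{\eps^2}+\frac{\vartheta\Delta^2\mu_*}{\eps^4}.
\]
For every $k$ larger than an absolute constant and satisfying $2^k\ge(2k)^{73}K$, with probability at least $1-C/k$ some point reported in phase $k$ has $\|\nabla f\|\le\eps$.

In particular, for $\vartheta=\sigma^2/\Delta$ such a point is reported with probability at least $0.99$ within
\[
\tilde O\left(\frac{\Delta L^{1/2}M^{1/(2p)}}{\eps^{(3p+1)/(2p)}}+\frac{\sigma^2\Delta M^{1/p}}{\eps^{(3p+1)/p}}+\frac{\sqrt{L\Delta}}{\eps}+\frac{\sigma^2}{\eps^2}\right)
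\]
oracle calls.
\end{thm}

For larger $\eps$ the initial point is already $\eps$-stationary. The last two terms are of lower order as $\eps\to0$. The first two have the exponents of the lower bounds in Section \ref{lower}.

The method does not depend on $\eps$, $p$, $M$ or $d$. With exact gradients we take $\vartheta=0$, and it needs only $L$. With noise, any $\vartheta>0$ gives the right exponent of $\eps$, since the theorem applies with $\Delta$ enlarged to $\max\{\Delta,\sigma^2/\vartheta\}$.

Having both terms at once matters even at a fixed noise level, because it reduces the number of sequential steps.

\begin{cor}\label{cor}
Let $p=3$ and fix $L,M,\Delta,\sigma$. With a suitable minibatch size, the method reports an $\eps$-stationary point with probability at least $0.99$ using $\tilde O(\eps^{-5/3})$ sequential rounds and $\tilde O(\eps^{-10/3})$ samples in total.
\end{cor}

\section{Discussion and future work}
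One predetermined random linear recursion attains, up to logarithms, the accelerated noiseless rate and the optimal noise rate at every smoothness order up to three. Function values, convexity tests, normalization and knowledge of the horizon are all unnecessary for these rates. The construction also gives a use for averaging weights outside $[0,1]$, since a nonzero nonnegative weight cannot have zero third moment.

The result has several limits. The method has nested loops and resets its momentum at predetermined times, so we do not show that unmodified SF or continuized Nesterov momentum attains $\eps^{-5/3}$. The power of the logarithm is large, and we have not tried to reduce it. As is usual in this setting, the guarantee concerns the best reported point. If the problem constants are known, the proof shows that a suitably drawn random reported point also works. Finally, the noiseless lower bound that we cite for $p=3$ is stated for deterministic methods, whereas our method is randomized.

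Two questions seem natural. The first is whether a single loop with independent, identically distributed weights can attain the same rate. The second concerns $p>3$. Since $\E c^4>0$, no choice of weight cancels the quartic term, and the smaller noise exponents of \cite{he} would need a different feedback-free mechanism.

\begin{thebibliography}{99}\small
\bibitem{cupg} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.
\bibitem{jnj} C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
\bibitem{lilin} H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. JMLR, 2023.
\bibitem{sf} A. Defazio et al. The road less scheduled. NeurIPS, 2024.
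\bibitem{brown} C. Brown. Analysis of Schedule-Free nonconvex optimization. arXiv:2508.06743, 2025.
\bibitem{pep} Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program., 2014.
\bibitem{chae} J. Chae, D. Kim. Understanding Schedule-Free methods in nonconvex optimization: Rate guarantees and escaping saddles. arXiv:2607.09167, 2026.
\bibitem{ahn} K. Ahn, G. Magakyan, A. Cutkosky. General framework for online-to-nonconvex conversion: Schedule-free SGD is also effective for nonconvex optimization. arXiv:2411.07061, 2024.
\bibitem{us} K. Ushiyama, S. Sato. A restart-free accelerated algorithm for nonconvex minimization: continuous- and discrete-time analysis. arXiv:2606.30050, 2026.
\bibitem{mt} N. Marumo, A. Takeda. Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians. Math. Program., 2025.
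\bibitem{xiong} S. Xiong, S. Jerad, C. Cartis. A parameter-free first-order algorithm for non-convex optimization with $\tilde O(\epsilon^{-5/3})$ global rate. arXiv:2605.02127, 2026.
\bibitem{okamura} K. Okamura, N. Marumo, A. Takeda. Heavy-ball differential equation achieves $O(\eps^{-7/4})$ convergence for nonconvex functions. arXiv:2406.06100, 2024.
\bibitem{hermant} J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre, I. Waldspurger. Continuized Nesterov momentum achieves the $O(\eps^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.
\bibitem{gl} S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
\bibitem{pat} F. Patitucci, R. Jiang, A. Mokhtari. Improving online-to-nonconvex conversion for smooth optimization via double optimism. Preprint, 2025.
\bibitem{nigt} A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
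\bibitem{he} C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. Preprint, 2024.
\bibitem{lb1} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
\bibitem{zhou} D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\bibitem{zhang} H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
\bibitem{arj} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
\bibitem{even} M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. NeurIPS, 2021.
\bibitem{o2nc} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
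\bibitem{zc} Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.
\bibitem{az} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. NeurIPS, 2018.
\bibitem{nest} Y. Nesterov. Implementable tensor methods in unconstrained convex optimization. Math. Program., 2021.
\end{thebibliography}

\appendix
\section{Potential Function Descent}
Within a stage, $\E_t$ denotes expectation given everything that precedes the draw of $\beta_t$. All iterates have finite second moments, because $\nabla f$ grows at most linearly. The gradient of $G$ is $2(L+\lambda)$-Lipschitz, and
\begin{equation}\label{step}
2(L+\lambda)h\le2L\eta+2a^2\le1 .
\end{equation}

\subsection{Claim 1}
\begin{claim}\label{c1}
Let $\beta=U^a$ with $U$ uniform on $[0,1]$, and let $y=(1-\beta)z+\beta w$. For every $C^1$ function $\phi$,
\[
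\E\phi(y)-\phi(w)=a\,\E\ip{\nabla\phi(y)}{z-y}.
\]
Moreover $\E\beta=1/(1+a)$, $\E\beta^2\le1-a$ and $\E(1-\beta)^2\le2a^2$.
\end{claim}
\begin{proof}
The distribution function of $\beta$ is $b^{1/a}$. For $\psi(b)=\phi(z+b(w-z))$, integration by parts gives
\[
\psi(1)-\E\psi(\beta)=\int_0^1\psi'(b)\,b^{1/a}\,db=a\,\E[\beta\psi'(\beta)],
\]
and $\beta\psi'(\beta)=\ip{\nabla\phi(y)}{y-z}$. The moment bounds follow from $\E\beta^i=1/(1+ia)$ and $a\le1/4$.
\end{proof}

\subsection{Lemma 1}
\begin{proof}
By \eqref{step} and Claim \ref{c1},
\[
\E_tG(w_{t+1})\le G(w_t)+a\E_t\ip{\nabla G(y_t)}{z_t-y_t}-h\E_t\|\nabla G(y_t)\|^2+\tfrac h2\E_t\|\hat g_t\|^2 .
\]
We have $z_t-y_t=\beta_t\delta_t$ and $\delta_{t+1}=\beta_t\delta_t-\frac h{2a}\hat g_t$. Since $\lambda h=a^2$,
\begin{equation}\label{delta}
\lambda\E_t\|\delta_{t+1}\|^2\le(1-a)\lambda\|\delta_t\|^2-a\E_t\ip{\hat g_t}{z_t-y_t}+\tfrac h4\E_t\|\hat g_t\|^2 .
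\end{equation}
When we add these, the inner products cancel by unbiasedness. Hence
\[
\E_tV_{t+1}\le V_t-\tfrac h4\E_t\|\nabla G(y_t)\|^2-a\lambda\|\delta_t\|^2+\tfrac32h\sigma^2 .
\]
Let $Z=\sum_{t<n}\bigl(\frac h4\|\nabla G(y_t)\|^2+a\lambda\|\delta_t\|^2\bigr)$. Summing gives $\E G(w_n)\le G(0)-\E Z+\frac32nh\sigma^2$.

Each $\|y_t\|$ and $\|w_n\|$ is at most $\sum_{t<n}\bigl((1-\beta_t)\|\delta_t\|+h\|\hat g_t\|\bigr)$. Also $h^2\|\nabla G(0)\|^2\le4hZ$, because $y_0=0$. By Cauchy--Schwarz and $na=\ell^3$,
\[
\E\rho^2\le2n\sum_{t<n}\E\bigl[2a^2\|\delta_t\|^2+h^2\|\nabla G(y_t)\|^2+2h^2\sigma^2\bigr]+4h\E Z
\le\frac{8\ell^3}{\lambda}\Bigl(\E Z+\frac{nh\sigma^2}8\Bigr).
\]
Substituting the resulting lower bound on $\E Z$ proves the lemma.
\end{proof}

\subsection{Lemma 4}
\begin{proof}
Define
\[
F_0=f+\tfrac{\lambda_0}2\|\cdot-x_0\|^2,\qquad F_{j+1}=F_j+\tfrac{\lambda_{j+1}-\lambda_j}2\|\cdot-x_{j+1}\|^2\quad(j<2\ell).
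\]
Then $F_j\ge f$ and $F_{j+1}(x_{j+1})=F_j(x_{j+1})$. By induction, $F_j-f$ is a quadratic with Hessian $\lambda_jI$ and gradient $q_j$ at $x_j$. So the objective of stage $j$ is $u\mapsto\E_cF_j(x_j+cu)$, up to an additive constant.

Let $I_j$ be the indicator of $\{J>j,\ c_0=\dots=c_{j-1}=1\}$. Telescoping gives
\[
f(x')\le f(x_0)+\sum_{j=0}^{2\ell}I_j\bigl(F_j(x_j+c_ju_j)-F_j(x_j)\bigr).
\]
The variables $I_j$ and $c_j$ are independent of each other and of the main line, and
\begin{equation}\label{pi}
\E I_j\ge\frac{1-6/\ell^2}{2\ell+2}\ge\frac1{4\ell}.
\end{equation}
Write $\rho_j$ and $\rho'$ for the radii of stage $j$ and of the probe. Lemma \ref{l1} and $h\le\eta$ give
\[
\E f(x')\le f(x_0)-\sum_j\frac{\lambda_j\E\rho_j^2}{32\ell^4}+2(2\ell+1)n\eta\sigma^2 .
\]
For the probe, $\ip{q'}v+\frac{\lambda'}2\|v\|^2\ge-\|q'\|^2/(2\lambda')$ for every $v$. Hence Lemma \ref{l1} gives
\[
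\E f(x^+)\le\E f(x')-\frac{\mu\,\E\rho'^2}{8\ell^3}+2n\eta\sigma^2+\E\frac{\|q'\|^2}{2\lambda'}.
\]
Averaging over the signs, the last term equals $\sum_j\lambda_j\E\|u_j\|^2/(2\ell^6)$. This is at most $\sum_j\lambda_j\E\rho_j^2/(64\ell^4)$, because $\ell^2\ge32$. Combine the two displays and use $\lambda_j\ge\mu$.
\end{proof}

\section{Stages of Small Radius}
From here on \eqref{cond} holds, and $\omega=\mu/\ell$.

\subsection{Claim 2}
\begin{claim}\label{c2}
Let $\|u\|\le r$, $|t|\le\ell$ and $B=\mathcal T_x(u)$. Then
\begin{gather}
\|\nabla^2f(x+tu)-H-tB\|\le\omega,\label{tay1}\\
\|\nabla f(x+tu)-\nabla f(x)-tHu-\tfrac{t^2}2Bu\|\le|t|\,\omega\|u\|.\label{tay2}
\end{gather}
Consequently $b(u):=\nabla G(u)-m_1g-m_2Au$ satisfies $\|b(u)\|\le e_0$.
\end{claim}
\begin{proof}
Assumption \ref{a2} and \eqref{cond} give \eqref{tay1}, and integrating gives \eqref{tay2}. Put $t=c$ in \eqref{tay2}, multiply by $c$ and average. The coefficient of $Bu$ is $m_3/2=0$. The error is at most $m_2\omega r\le e_0$.
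\end{proof}

We can therefore write $\hat g_t=m_1g+m_2Ay_t+b(y_t)+\xi_t$. Given the past and all the $\beta$'s, the noise $\xi_t$ has mean zero and second moment at most $2\sigma^2$.

\subsection{Lemma 2}
\begin{proof}
Work on the range of $P$, and put $Q=m_2A$, $\phi(y)=\frac12Q[y]$ and $u^*=-\kappa A^{-1}Pg$. Then $\frac\lambda2I\preceq Q\preceq h^{-1}I$.

Consider an auxiliary copy of \eqref{stage} that starts at $w_0=z_0=-u^*$, uses the same $\beta_t$, and is driven by $Qy_t+b_t+P\xi_t$. Here $b_t$ is $Pb$ evaluated at the true $t$-th query if that query has norm at most $r$, and $b_t=0$ otherwise. Thus $\|b_t\|\le e_0$ always. On $\{\rho\le r\}$ the auxiliary $w_n$ equals $Pu-u^*=A^{-1}Ps$. It suffices to bound $\E Q[w_n]$, and the symbols $w,y,z,\delta,\hat g$ now refer to the auxiliary copy.

Let
\[
\Phi_t=2\phi(w_t)+\lambda\|\delta_t\|^2+\frac a{2\gamma}\|z_t\|^2,\qquad\text{where }\frac a{2\gamma}\le\lambda\text{ and }\frac{a\gamma}2\le\frac{3h}8 .
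\]
Drop the index $t$ and write $v=Qy$. By Claim \ref{c1} and the updates,
\begin{align*}
2\E_t\phi(w_{t+1})&\le2\phi(w)+2a\E_t\ip v{z-y}-2h\E_t\ip v{\hat g}+h\E_t\|\hat g\|^2,\\
\tfrac a{2\gamma}\E_t\|z_{t+1}\|^2&\le\tfrac a{2\gamma}\|z\|^2-a\E_t\ip{\hat g}z+\tfrac{3h}8\E_t\|\hat g\|^2 .
\end{align*}
Adding these to \eqref{delta} gives
\[
\E_t\Phi_{t+1}-\Phi_t\le-a\lambda\|\delta\|^2+\E_t\Bigl[-2a\phi(y)-a\ip b{2z-y}-2h\ip v{v+b}+\tfrac{13h}8\bigl(\|v+b\|^2+2\sigma^2\bigr)\Bigr].
\]
We have $\|2z-y\|\le\|y\|+2\|\delta\|$, $\phi(y)\ge\lambda\|y\|^2/4$ and $h\sigma^2\le ae_0^2/\lambda$. Young's inequality therefore yields
\[
\E_t\Phi_{t+1}-\Phi_t\le-\Bigl(\tfrac{a\lambda}2\|\delta\|^2+a\E_t\phi(y)+\tfrac h4\E_t\|v\|^2\Bigr)+\frac{Cae_0^2}\lambda .
\]
The quantity in parentheses is at least $a\Phi_t/C$. Indeed, $\lambda\|z\|^2\le8\phi(y)+2\lambda\|\delta\|^2$. Also, Claim \ref{c1} and $a=\sqrt{h\lambda}$ give $\phi(w)\le\E_t\phi(y)+h\E_t\|v\|^2+\lambda\|\delta\|^2$.

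Iterating, with $\Phi_0\lesssim\|g\|^2/\lambda$, we obtain
\[
\E Q[w_n]\le\E\Phi_n\lesssim\bigl(\exp(-\ell^3/C)\|g\|^2+e_0^2\bigr)/\lambda .
\]
If $hm_1\|g\|>r$, the event $\{\rho\le r\}$ is empty. Otherwise $\|g\|\lesssim\lambda r/a^2\le4^\ell e_0$, and the first term is $O(e_0^2/\lambda)$ as well.
\end{proof}

\subsection{Lemma 3}
\begin{proof}
Write $\Pi=\Pi_\lambda(x)$. On its range, $\Lambda=-m_2A$ has eigenvalues in $[\lambda,6\lambda]$. Put $y^\circ=m_1\Lambda^{-1}\Pi g$, so that $\|y^\circ\|\ge\ell^4e_0/(7\lambda)$. Project the iterates by $\Pi$ and subtract $y^\circ$. They then start at $w_0=z_0=-y^\circ$ and obey
\[
y_t=(1-\beta_t)z_t+\beta_tw_t,\qquad z_{t+1}=z_t+\gamma\Lambda y_t-\gamma d_t,\qquad w_{t+1}=y_t+h\Lambda y_t-hd_t,
\]
where $d_t=\Pi(b(y_t)+\xi_t)$. In each eigencoordinate this is a linear system with nonnegative coefficients.

\emph{Comparison with the unforced system.} In one coordinate, let $(\bar w_t,\bar z_t)$ solve the system with $d_t=0$ from $(1,1)$. Both sequences are nondecreasing, and $\bar z_t\ge\bar w_t\ge1$. A unit forcing at step $t$ adds $(h,\gamma)$ to the state, and $0\le(h,\gamma)\le\gamma(\bar w_{t+1},\bar z_{t+1})$ componentwise. Its effect on $w_n$ therefore lies between $0$ and $\gamma\bar w_n$. Hence
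\begin{equation}\label{rep}
w_n=-S\Bigl(y^\circ+\gamma\sum_{t<n}C_td_t\Bigr).
\end{equation}
Here $S$ is diagonal with entries $\bar w_n$, and each $C_t$ is diagonal with entries in $[0,1]$. These matrices are random only through the $\beta$'s.

\emph{The forcing is small.} Conditioning on the $\beta$'s gives $\E\|\sum_tC_t\Pi\xi_t\|^2\le2n\sigma^2\le2n^2e_0^2$. So this sum has norm at most $3ne_0$ with probability at least $3/4$. If in addition $\rho\le r$, then Claim \ref{c2} and $\gamma\le a/\lambda$ give
\[
\Bigl\|\gamma\sum_tC_td_t\Bigr\|\le4\ell^3e_0/\lambda\le\|y^\circ\|/2 .
\]

\emph{The unforced system grows.} Split the $n$ steps into $\ell^2$ blocks of length $\ell/a$. The product of the $\beta_t$ over a block has mean $(1+a)^{-\ell/a}\le2^{-\ell}$. So with probability at least $3/4$ all these products are at most $1/2$. Suppose this holds, and let a block start with $\bar w=W$.

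Since $\gamma\lambda\ge a/2$, the block ends with $\bar z\ge W':=\ell W/2$. During the next block, $W'-\bar w_{t+1}\le\beta_t(W'-\bar w_t)$, so that block ends with $\bar w\ge\ell W/4$. Every diagonal entry of $S$ is therefore at least $(\ell/4)^{\ell^2/2}\ge2^\ell$.

Both events hold together with probability at least $1/2$. If $\rho\le r$ also held, \eqref{rep} would show that the output of the stage has norm at least
\[
(2^{\ell-1}-1)\|y^\circ\|\ge2^{\ell-2}\,\frac{\ell^4\mu r}{7\cdot2^\ell\mu}>r,
\]
a contradiction.
\end{proof}

\section{Main Theorems}
We attach the index $j$ to the quantities $H,A,g,s,P,\rho$ of stage $j$ on the main line. Put
\[
\mathcal X=\{x_j,\ x_j\pm\ell u_j:0\le j\le2\ell\},\qquad e_1=\ell^8e_0,\qquad\tau_j=e_1/\sqrt{\lambda_j}.
\]

\subsection{Claim 3}
\begin{claim}\label{c3}
Suppose that the following hold for all $j$, all $x\in\mathcal X$ and all $\lambda\in\mathcal L$:
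\begin{enumerate}
\item[(a)] $\|u_j\|\le r$;
\item[(b)] $A_j^{-1}[P_js_j]\le\tau_j^2$;
\item[(c)] $\|\Pi_\lambda(x)\nabla f(x)\|\le\ell^4e_0$ and $\sqrt{\lambda\lambda_j}\,\|\Pi_\lambda(x)u_j\|\le\ell^7e_0$.
\end{enumerate}
Then $\|\nabla f(x_{2\ell})\|\le\ell^{10}e_0$.
\end{claim}

\begin{proof}
The argument is deterministic. Let $D_j=|H_j|+\lambda_jI$ and $\nu_j=D_j[u_j]^{1/2}$.

\emph{Step 1: there is little negative curvature along the steps.} Fix $x\in\mathcal X$. The intervals $[-4\lambda,-2\lambda)$, $\lambda\in\mathcal L$, are disjoint and cover every eigenvalue of $\nabla^2f(x)$ below $-2\mu$. By (c),
\begin{equation}\label{band}
\sum_{\lambda\in\mathcal L}|\nabla^2f(x)|\,[\Pi_\lambda(x)u_j]\le4(\ell+1)\ell^{14}e_0^2/\lambda_j\le\tau_j^2 .
\end{equation}
Since $2\mu\le\lambda_j/2$, it follows that
\begin{equation}\label{neg}
(\nabla^2f(x))_-[u_j]\le\tfrac{\lambda_j}2\|u_j\|^2+\tau_j^2\qquad\text{for all }x\in\mathcal X\text{ and all }j.
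\end{equation}
Taking $x=x_j$ gives
\begin{equation}\label{coer}
\nu_j^2\le3A_j[u_j]+4\tau_j^2 .
\end{equation}

\emph{Step 2: the whole residual is small.} We show that
\begin{equation}\label{res}
D_j^{-1}[s_j]\lesssim\tau_j^2 .
\end{equation}
On the range of $P_j$ we have $D_j\succeq A_j$, and (b) applies. On the complement, the eigenvalues of $H_j$ are below $-\lambda_j/2\le-2\mu$. There we bound the two terms of $s_j=\kappa g_j+A_ju_j$ separately.

On this complement, $A_jD_j^{-1}A_j\preceq D_j\preceq3|H_j|$, so \eqref{band} handles $A_ju_j$. For $g_j$, only the levels $\lambda>\lambda_j/8$ are involved. For each of them, (c) gives
\[
\|\Pi_\lambda(x_j)g_j\|\le\ell^4e_0+\sum_{i<j}\lambda_i\|\Pi_\lambda(x_j)u_i\|\le\ell^4e_0+\sum_{i<j}\sqrt{\lambda_i/\lambda}\;\ell^7e_0\lesssim e_1 .
\]
Their total contribution is $\lesssim\sum_{\lambda>\lambda_j/8}e_1^2/\lambda\lesssim\tau_j^2$. This proves \eqref{res}.

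\emph{Step 3: the steps contract.} Fix $j<2\ell$ and write
\[
u=u_j,\qquad v=u_{j+1},\qquad\tau=\tau_j,\qquad B=\mathcal T_{x_j}(u),\qquad H^\pm=\nabla^2f(x_j\pm\ell u).
\]
Recall that $\lambda_j\le\lambda_{j+1}\le2\lambda_j$ and $\omega\le\lambda_j/\ell$. By \eqref{tay1}, up to errors of norm $O(\omega)$,
\begin{equation}\label{aff}
H_j=\frac{H^++H^-}2,\qquad H_{j+1}=\frac{(1+1/\ell)H^++(1-1/\ell)H^-}2,\qquad B=\frac{H^+-H^-}{2\ell}.
\end{equation}
Let $D=|H^+|+|H^-|+\lambda_jI$. We use $|H^\pm|=H^\pm+2(H^\pm)_-$ and \eqref{neg}. The first two formulas in \eqref{aff} have all weights at least $1/4$, so they give
\[
D[u]\lesssim\nu_j^2+\tau^2,\qquad D[v]\lesssim\nu_{j+1}^2+\tau^2 .
\]
Similarly, the first formula and \eqref{neg} at $x_j$ give $D_j[v]\lesssim D[v]+\tau^2\lesssim\nu_{j+1}^2+\tau^2$.

By \eqref{tay2} and $q_{j+1}=q_j+\lambda_ju$,
\[
g_{j+1}=g_j+A_ju+\tfrac12Bu+O(\omega\|u\|)=\frac{s_j}\kappa+\Bigl(1-\frac1\kappa\Bigr)A_ju+\tfrac12Bu+O(\omega\|u\|).
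\]
Take the inner product with $v$. By \eqref{res}, the first term on the right contributes $O(\tau D_j[v]^{1/2})$. Each of the other three contributes $O(\ell^{-1}D[u]^{1/2}D[v]^{1/2})$. This follows from \eqref{mom}, \eqref{aff} and the inequality $|\ip{H^\pm u}v|^2\le|H^\pm|[u]\,|H^\pm|[v]$. Therefore
\[
|\ip{g_{j+1}}v|\lesssim(\nu_j/\ell+\tau)(\nu_{j+1}+\tau).
\]
Now $A_{j+1}[v]=\ip{s_{j+1}}v-\kappa\ip{g_{j+1}}v$. By \eqref{coer} and \eqref{res} at index $j+1$,
\[
\nu_{j+1}^2\lesssim(\nu_j/\ell+\tau)(\nu_{j+1}+\tau),\qquad\text{so}\qquad\nu_{j+1}\lesssim\nu_j/\ell+\tau .
\]
For $R_j=\sqrt{\lambda_j}\,\nu_j$ and $\ell\ge\ell_0$, this gives $R_{j+1}\le R_j/2+Ce_1$.

\emph{Step 4: the final gradient.} By (a), $R_0^2\le4\mu(L+4\mu)r^2\lesssim2^\ell e_0^2$. Hence $\lambda_j\|u_j\|\le R_j\lesssim e_1$ for $j\ge\ell$. For $j<\ell$, (a) gives $\lambda_j\|u_j\|\le4e_0$ directly. So $\|q_{2\ell}\|\lesssim\ell e_1$.

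At $j=2\ell$ we have $\lambda_j\ge L$, so $D_j\preceq2\lambda_jI$. Then \eqref{res} gives $\kappa\|g_j\|\le\|s_j\|+2\lambda_j\|u_j\|\lesssim e_1$. Thus $\|\nabla f(x_{2\ell})\|=\|g_{2\ell}-q_{2\ell}\|\lesssim\ell^9e_0$, which proves the claim for $\ell\ge\ell_0$.
\end{proof}

\subsection{Theorem 1}
\begin{proof}
We bound the probability that a hypothesis of Claim \ref{c3} fails. By Markov's inequality, some $\rho_j$ exceeds $r$ with probability at most $\E\mathcal R/r^2$. By Lemma \ref{l2}, the probability that some $j$ has $\rho_j\le r$ and violates (b) is $\lesssim\ell e_0^2/e_1^2=\ell^{-15}$.

Now condition on the main line, and suppose that (c) fails at $(x,\lambda)$. By the calculation in \eqref{pi}, the sweep selects $(x',\lambda')=(x,\lambda)$ with probability $\gtrsim\ell^{-5}$. Given this selection, we claim that
\[
\|\Pi_\lambda(x)(\nabla f(x)+q')\|\ge\ell^4e_0
\]
for at least half of the sign vectors. Use $\max\{\|v+v'\|,\|v-v'\|\}\ge\max\{\|v\|,\|v'\|\}$. If the first inequality in (c) fails, pair each sign vector with its negative. If the second fails for $u_j$, pair sign vectors that differ only in $\chi_j$. In both cases one member of each pair has the required property.

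Lemma \ref{l3} then gives $\rho'>r$ with probability at least $1/2$. Hence
\[
\Prob(\text{(c) fails})\lesssim\ell^5\,\Prob(\rho'>r)\le\ell^5\,\E\mathcal R/r^2 .
\]
A union bound completes the proof.
\end{proof}

\subsection{Theorem 2}
\begin{proof}
If the minimum in $\mu_*$ equals $2L$, replace $(p,M)$ by $(1,2L)$. In either case
\[
M\eps^{p-1}\le\mu_*^p,\qquad\eps^2/\Delta\le\mu_*\le4L .
\]

\emph{Choice of friction.} In phase $k$, let $a$ be the smallest power of two with $a^2\ge\eta\ell\mu_*$. Since $\eta\ell\mu_*\le4/\ell$, we have $a\le1/4$ for large $\ell$. Also $\mu=a^2/\eta$ lies in $[\ell\mu_*,4\ell\mu_*]$. The hypothesis $2^k\ge\ell^{73}K$ gives
\[
\frac\Delta{\eps^2}\sqrt{\mu_*(L+\vartheta2^k)}\le K+\sqrt{K2^k}\le\ell^{-36}2^k .
\]
Therefore
\begin{equation}\label{N}
N:=a2^k\ge2^k\sqrt{\frac{\mu_*}{\ell(L+\vartheta2^k)}}\ge\ell^{35}\frac{\Delta\mu_*}{\eps^2}\ge1 .
\end{equation}
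In particular $a\ge2^{-k}$, so phase $k$ performs $N$ sweeps with this friction.

\emph{Verification of \eqref{cond}.} Set $r=\eps/(\ell^{10}\mu)$, so that $e_0=\ell^{-10}\eps$. Then
\[
M(\ell r)^{p-1}\le M(\eps/\mu_*)^{p-1}\le\mu_*\le\mu/\ell .
\]
Using $a=\eta\mu2^k/N$, $\sigma^2\le\vartheta\Delta$ and \eqref{N},
\[
a\sigma^2\le\frac{\mu\Delta}{\ell^2N}\le4\ell^{-36}\eps^2\le e_0^2 .
\]

\emph{Summing the descent.} A phase $k'\le k$ makes $O(k'^52^{k'})$ oracle calls and has $\eta\sigma^2\le\Delta/(k'^22^{k'})$. So the noise terms of Lemma \ref{l4} add up to $O(\ell^4\Delta)$ over phases $3,\dots,k$. Telescope Lemma \ref{l4} over these phases and use $f\ge f^*$. Keeping only the $N$ selected sweeps, whose values of $\mathcal R$ we denote by $\mathcal R_i$, we obtain
\[
\sum_{i=1}^N\E\mathcal R_i\lesssim\ell^8\Delta/\mu .
\]
Choose one of these sweeps uniformly at random, and apply Theorem \ref{t1} conditionally on its starting point. Its reported point has gradient norm above $\eps$ with probability
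\[
\lesssim\frac{\ell^{13}\Delta}{N\mu r^2}+\ell^{-15}=\frac{\ell^{33}\Delta\mu}{N\eps^2}+\ell^{-15}\lesssim\frac1\ell,
\]
by \eqref{N} and $\mu\le4\ell\mu_*$. This is the first assertion.

For the second, take the smallest admissible $k$ with $C/k\le0.01$. Since $K\ge\sqrt{L\Delta}/\eps\ge1/\sqrt2$, the number of calls is $O(k^52^k)=\tilde O(K)$. Substituting $\vartheta=\sigma^2/\Delta$ and $\mu_*\le M^{1/p}\eps^{1-1/p}+\eps^2/\Delta$ gives the stated bound.
\end{proof}

\subsection{Corollary 1}
\begin{proof}
Replace each oracle call by the average of $m=\lceil\eps^{-5/3}\rceil$ independent calls, and take $\vartheta=\sigma^2/(m\Delta)$. Theorem \ref{t2} with variance $\sigma^2/m$ gives $\tilde O(\eps^{-5/3}+\eps^{-10/3}/m)=\tilde O(\eps^{-5/3})$ rounds. Each round uses $m$ samples.
\end{proof}

\end{document}
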